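# Indefinite Kernel Network with Dependent Sampling: A Short Proof by an Imaginary Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and self-contained proof of the error bound and the learning rates of Sun and Wu for coefficient regularized regression with an indefinite kernel, unbounded outputs and α-mixing samples. The optimality condition of the algorithm is written as one complex linear equation whose leading operator is diagonal and deterministic. The error bound is read off from this equation, and no random operator has to be inverted. The hypotheses are unchanged. The argument admits smaller regularization parameters, and hence gives faster rates when the regularity index is below 3/2.

**Keywords:** Indefinite kernel; coefficient regularization; imaginary shift; α-mixing condition; learning rate.

## 1 Introduction

The purpose of this paper is to simplify the analysis of the indefinite kernel network with dependent samples. We reprove both the sample error bound and the learning rates of Sun and Wu [13, Theorems 4.2 and 5.1].

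Let $X$ be a domain in $\mathbb R^n$ and let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$. Its marginal $\rho_X$ is assumed non-degenerate, that is, positive on nonempty open sets. We wish to estimate $f_\rho(x)=\mathbb E(y|x)$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$ from observations $z_j=(x_j,y_j)$, each with law $\rho$. Let $K\neq0$ be a bounded continuous function on $X\times X$, not necessarily symmetric or positive definite. For $\lambda>0$ the estimator $f_{\mathbf z}$ is the function $f_{\mathbf c}=\sum_{j=1}^m c_jK(\cdot,x_j)$ whose coefficients minimize

$$\frac1m\sum_{k=1}^m\big(y_k-f_{\mathbf c}(x_k)\big)^2+\lambda m\sum_{j=1}^m c_j^2. \tag{1.1}$$

For independent samples, consistency was established in [12]. Wu [14] improved the rates using the singular value decomposition of the kernel, which is also our starting point. Optimal capacity dependent rates were later obtained by Guo and Shi [4] and carried over to distribution regression in [7], again under independence. For mixing samples, positive definite kernels were treated in [1, 11] and indefinite kernels in [13].

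The proof in [13] works with the normal equation of (1.1), which contains a non-self-adjoint product of two empirical operators. It needs an invertibility theorem from [14], deviation bounds for the products, a Neumann series, two resolvent expansions, approximation estimates in two norms, and higher moments of the regularizing function.

We avoid forming the product. When the residual, divided by $\sqrt\lambda$, is kept as the imaginary part of the unknown, the normal equation becomes

$$(D-\mathrm i\sqrt\lambda)\,u=b_\rho+h.$$

Here $D$ is the diagonal matrix of singular values, $b_\rho$ is deterministic, and $h$ is linear in the deviations of three sample means. A single scalar inequality then replaces all the steps just listed.

The devices behind this are known in numerical analysis. For augmented systems scaled by the square root of the regularization parameter, see Saunders [10]. For regularization by an imaginary shift, see Ramm [8] and, in linear regression, Kuo and Cohen [6]. Our observation is that together they apply to the estimator (1.1) itself, even for a nonsymmetric kernel, and give its whole error analysis.

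The sampling assumptions are those of [13]. With $\mathcal M_a^b$ the σ-field generated by $z_a,\dots,z_b$, the mixing coefficients are

$$\alpha_l=\sup_{k\ge1}\ \sup\big\{|P(E\cap F)-P(E)P(F)|:\ E\in\mathcal M_1^k,\ F\in\mathcal M_{k+l}^\infty\big\}.$$

The outputs satisfy, for some $c,M\ge1$,

$$\mathbb E|y|^k\le c\,k!\,M^k,\qquad k\in\mathbb N. \tag{1.2}$$

Section 2 represents the kernel in $\ell^2$, and Section 3 estimates the three sample means. This material is standard, and is proved here so that no lemma of [13] or [14] is needed. The new argument is in Section 4, and the rates follow in Section 5.

## 2 Coordinates for indefinite kernels

The integral operator $L_Kf=\int_XK(\cdot,x')f(x')\,d\rho_X(x')$ is Hilbert–Schmidt on $L^2_{\rho_X}$. Its singular value decomposition provides numbers $\sigma_l>0$ and orthonormal systems $\{\varphi_l\}$, $\{\psi_l\}$ such that

$$K(x,x')=\sum_l\sigma_l\varphi_l(x)\psi_l(x')\quad\text{in }L^2(\rho_X\times\rho_X).$$

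The functions $\varphi_l=\sigma_l^{-1}L_K\psi_l$ and $\psi_l=\sigma_l^{-1}L_K^*\varphi_l$ are continuous by dominated convergence. The following hypothesis of [13, 14] is assumed throughout.

**Kernel Condition.** $\displaystyle\kappa^2:=\sup_{x\in X}\max\Big\{\sum_l\sigma_l\varphi_l^2(x),\ \sum_l\sigma_l\psi_l^2(x)\Big\}<\infty.$

Define

$$\Phi(x)=\big(\sqrt{\sigma_l}\,\varphi_l(x)\big)_l,\qquad \Psi(x)=\big(\sqrt{\sigma_l}\,\psi_l(x)\big)_l,\qquad D=\operatorname{diag}(\sigma_l).$$

The vectors $\Phi(x)$ and $\Psi(x)$ lie in $\ell^2$ and have norm at most $\kappa$. Integrating the Kernel Condition gives $\sigma_l\le\kappa^2$.

**Lemma 2.1.** *The following hold.*

(i) $\mathbb E\,\Phi\otimes\Phi=\mathbb E\,\Psi\otimes\Psi=D$, *and* $\|\langle w,\Phi(\cdot)\rangle\|_\rho=\|D^{1/2}w\|$ *for* $w\in\ell^2$.

(ii) $K(x,x')=\langle\Phi(x),\Psi(x')\rangle$ *for all* $x,x'\in X$.

*Proof.* Part (i) is orthonormality. For fixed $w\in\ell^2$, the series $\langle w,\Phi(\cdot)\rangle$ and $\langle w,\Psi(\cdot)\rangle$ converge uniformly by the Cauchy–Schwarz inequality. So both sides of (ii) are continuous in each variable separately, and they agree almost everywhere. By Fubini's theorem, non-degeneracy and continuity in $x'$, for almost every $x$ they agree for all $x'$. Continuity in $x$ extends this to every $x$. □

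## 3 Empirical means under dependent sampling

We need one variance inequality. Its scalar case is due to Ibragimov [5] and Davydov [2], and covariance inequalities in Hilbert space are due to Dehling and Philipp [3]. We pass from scalars to vectors by the Gaussian sign argument used for Grothendieck's inequality; see Rietz [9]. Write $\|\xi\|_p$ for the $L^p(\rho)$ norm of $\|\xi(z)\|$.

**Lemma 3.1.** *Let $\xi$ be a measurable map from $Z$ to a real separable Hilbert space, with $\|\xi\|_p<\infty$ for some $2<p\le\infty$. Then*

$$\mathbb E\Big\|\frac1m\sum_{j=1}^m\xi(z_j)-\mathbb E\xi\Big\|^2\le\frac\pi2\cdot\frac1m\Big(\|\xi\|_2^2+16\|\xi\|_p^2\sum_{l=1}^{m-1}\alpha_l^{1-2/p}\Big).$$

*Proof.* First let $\xi$ be real valued, normalized by $\|\xi\|_p=1$. Put $U=\xi(z_j)$, $V=\xi(z_{j+l})$. We claim that

$$|\operatorname{Cov}(U,V)|\le8\alpha_l^{1-2/p}.$$

If $\alpha_l=0$, then $U$ and $V$ are independent. Otherwise let $T=\alpha_l^{-1/p}$, $U'=U\mathbf 1_{|U|\le T}$ and $V'=V\mathbf 1_{|V|\le T}$. Then

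$$|\operatorname{Cov}(U',V')|=\Big|\int_{-T}^T\!\int_{-T}^T\operatorname{Cov}(\mathbf 1_{U'>s},\mathbf 1_{V'>s'})\,ds\,ds'\Big|\le4T^2\alpha_l=4\alpha_l^{1-2/p}.$$

This proves the claim for $p=\infty$. For $p<\infty$, the inequalities of Hölder and Markov give

$$\|U-U'\|_{p/(p-1)}\le P(|U|>T)^{1-2/p}\le\alpha_l^{1-2/p},$$

and likewise for $V$. Hence $\operatorname{Cov}(U-U',V)$ and $\operatorname{Cov}(U',V-V')$ are each at most $2\alpha_l^{1-2/p}$ in absolute value, and the claim follows. Expanding the variance proves the scalar case of the lemma without the factor $\pi/2$.

In general, by monotone convergence, we may assume that $\xi$ takes values in $\mathbb R^d$. Let $G$ be a standard Gaussian vector in $\mathbb R^d$, independent of the sample, and put $\xi_G(z)=\|\xi(z)\|\operatorname{sgn}\langle G,\xi(z)\rangle$. Splitting $G$ into its components parallel and orthogonal to $\xi(z)$ shows that $\xi(z)=\sqrt{\pi/2}\ \mathbb E_G[G\,\xi_G(z)]$. The coordinates of $G$ are orthonormal random variables, so Bessel's inequality gives

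$$\Big\|\frac1m\sum_j\xi(z_j)-\int\xi\,d\rho\Big\|^2\le\frac\pi2\,\mathbb E_G\Big|\frac1m\sum_j\xi_G(z_j)-\int\xi_G\,d\rho\Big|^2 .$$

Take the expectation over the sample and apply the scalar case for each fixed $G$, noting that $|\xi_G(z)|\le\|\xi(z)\|$. □

The three sample means are

$$A=\frac1m\sum_{j=1}^m\Phi(x_j)\otimes\Phi(x_j),\qquad B=\frac1m\sum_{j=1}^m\Psi(x_j)\otimes\Psi(x_j),\qquad b=\frac1m\sum_{j=1}^my_j\Phi(x_j).$$

Their expectations are $D$, $D$ and $b_\rho:=\mathbb E[y\Phi(x)]$. For $\delta>0$ and $0<\eta<1$ set

$$\tau=\min\Bigg\{\kappa^2,\ \frac{2\kappa^2}{\sqrt{m\eta}}\sqrt{1+16\sum_{l=1}^{m-1}\alpha_l}\Bigg\},\qquad \omega=\frac1{\sqrt{m\eta}}\Bigg[1+(1+\delta)\sqrt{\sum_{l=1}^{m-1}\alpha_l^{\frac\delta{2+\delta}}}\Bigg].$$

Since $\alpha_l\le1$, we have $\tau\le8\kappa^2\omega$.

**Proposition 3.2.** *With confidence $1-\eta$,*

$$\|A-D\|\le\tau,\qquad\|B-D\|\le\tau,\qquad\|b-b_\rho\|\le36cM\kappa\,\omega. \tag{3.1}$$

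*Proof.* The operators $A,B,D$ lie between $0$ and $\kappa^2I$, so the first two norms never exceed $\kappa^2$. Apply Lemma 3.1 with $p=\infty$ to $\Phi\otimes\Phi$ and $\Psi\otimes\Psi$, whose Hilbert–Schmidt norms are at most $\kappa^2$. By Markov's inequality each of the first two bounds fails with probability at most $\pi\eta/8$.

By (1.2), $\|y\|_k\le ckM$ for $k\in\mathbb N$. Thus $\|y\|_2\le2cM$ and $\|y\|_{2+\delta}\le3cM(1+\delta)$. Lemma 3.1 with $\xi=y\Phi(x)$ and $p=2+\delta$ yields

$$\mathbb E\|b-b_\rho\|^2\le\frac{\pi\eta}2(12cM\kappa\,\omega)^2.$$

So the third bound fails with probability at most $\pi\eta/18$. Finally, $\pi/8+\pi/8+\pi/18<1$. □

## 4 Error analysis

From now on we impose the regularity hypothesis of [13], namely that $f_\rho$ lies in the range of $(L_KL_K^*)^{\beta/2}$. In coordinates it reads as follows.

**Prior Condition.** $f_\rho=\sum_l\sigma_l^\beta g_l\varphi_l$ for some $\beta>0$ and $g\in\ell^2$.

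It gives $b_\rho=D^{\beta+1/2}g$. Put $r=\min\{\beta,2\}$ and $C_\rho=\max\{1,\kappa^{2\beta}\}\|g\|$, so that $\|D^sg\|\le C_\rho$ for $0\le s\le\beta$.

Let $\mu=\sqrt\lambda$, and consider the diagonal operator $R=(D-\mathrm i\mu)^{-1}$ on complex $\ell^2$. For $0\le\theta\le1$ and $\sigma>0$ we have $|\sigma-\mathrm i\mu|\ge\max\{\sigma,\mu\}\ge\sigma^\theta\mu^{1-\theta}$. Therefore

$$\|D^\theta R\|\le\mu^{\theta-1},\qquad0\le\theta\le1. \tag{4.1}$$

We compare both $f_\rho$ and $f_{\mathbf z}$ with the usual regularizing function

$$f_\lambda=(\lambda I+L_KL_K^*)^{-1}L_KL_K^*f_\rho=\sum_l\frac{\sigma_l^{2+\beta}g_l}{\sigma_l^2+\lambda}\,\varphi_l=\big\langle\operatorname{Re}(Rb_\rho),\Phi(\cdot)\big\rangle. \tag{4.2}$$

### 4.1 The approximation error

The next estimate is known from [14]. Here it is an instance of (4.1).

**Theorem 4.1.** $\|f_\lambda-f_\rho\|_\rho\le C_\rho\lambda^{r/2}$.

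*Proof.* Since $\sigma_l^2+\lambda=|\sigma_l-\mathrm i\mu|^2$, the left side equals $\mu^2\|(D^{r/2}R)^2D^{\beta-r}g\|$. By (4.1) this is at most $C_\rho\mu^r$. □

### 4.2 The sample error

**Theorem 4.2.** *Let $\delta>0$ and $0<\eta<1$, and suppose that $2\tau\le\sqrt\lambda$. Then with confidence $1-\eta$,*

$$\|f_{\mathbf z}-f_\lambda\|_\rho\le2\lambda^{-\frac14}\Big(36cM\kappa\,\omega+C_\rho\,\tau\,\lambda^{\min\{\frac{2\beta-1}4,\,0\}}\Big).$$

*Proof.* Let $\mathbf c$ minimize (1.1) and put $w=\sum_jc_j\Psi(x_j)$. By Lemma 2.1(ii), $f_{\mathbf z}=\langle w,\Phi(\cdot)\rangle$. Differentiating (1.1) in $c_j$ gives

$$\lambda mc_j=\frac1m\sum_{k=1}^m\big(y_k-f_{\mathbf z}(x_k)\big)K(x_k,x_j)=\langle b-Aw,\Psi(x_j)\rangle.$$

Multiplying by $\Psi(x_j)/m$ and summing, we get $\lambda w=B(b-Aw)$. In terms of $v=(b-Aw)/\mu$, this says

$$\mu v=b-Aw,\qquad\mu w=Bv.$$

Hence the complex vector $u=w+\mathrm iv$ satisfies

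$$(D-\mathrm i\mu)u=(Dw+\mu v)+\mathrm i(Dv-\mu w)=b_\rho+h,$$

where

$$h=(b-b_\rho)+(D-A)w+\mathrm i(D-B)v.$$

In other words,

$$u=Rb_\rho+Rh. \tag{4.3}$$

Suppose that (3.1) holds. The vectors $w,v$ and the operators $A,B,D$ are real, so

$$\|(D-A)w+\mathrm i(D-B)v\|^2\le\tau^2(\|w\|^2+\|v\|^2)=\tau^2\|u\|^2.$$

Since $\tau\|R\|\le\tau/\mu\le\frac12$, equation (4.3) gives

$$\|h\|\le\|b-b_\rho\|+\tau\|u\|\le\|b-b_\rho\|+\tau\|Rb_\rho\|+\tfrac12\|h\|.$$

Now take real parts in (4.3). By (4.2), Lemma 2.1(i) and (4.1),

$$\|f_{\mathbf z}-f_\lambda\|_\rho=\|D^{1/2}\operatorname{Re}(Rh)\|\le\mu^{-1/2}\|h\|\le2\mu^{-1/2}\big(\|b-b_\rho\|+\tau\|Rb_\rho\|\big).$$

Finally, (4.1) with $\theta=\min\{\beta+\frac12,1\}$ gives $\|Rb_\rho\|=\|RD^{\beta+1/2}g\|\le C_\rho\mu^{\min\{\beta-1/2,\,0\}}$. Proposition 3.2 completes the proof. □

Theorem 4.2 requires $\tau$ to be at most of order $\sqrt\lambda$, whereas [13] requires order $\lambda$. Under that stronger restriction we recover the bound proved there.

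**Corollary 4.3** ([13, Theorem 4.2]). *Let $0<\lambda\le1$, $\delta>0$ and $0<\eta<1$, and suppose that*

$$8\kappa^4\sqrt{1+30\sum_{l=1}^{m-1}\alpha_l}\le\lambda\sqrt{m\eta}. \tag{4.4}$$

*Then with confidence $1-\eta$,*

$$\|f_{\mathbf z}-f_\lambda\|_\rho\le C\Bigg\{\lambda^{-\frac14}(m\eta)^{-\frac12}\Bigg[1+(1+\delta)\sqrt{\sum_{l=1}^{m-1}\alpha_l^{\frac\delta{2+\delta}}}\Bigg]+\lambda^{\min\{\frac{\beta+1}2,\frac54\}}\Bigg\},$$

*where $C$ depends only on $c,M,\kappa$ and $C_\rho$.*

*Proof.* Condition (4.4) gives $\tau\le\lambda/(4\kappa^2)$. Since also $\tau\le\kappa^2$, we have $\tau^2\le\lambda/4$, and Theorem 4.2 applies. In its last term, use $\tau\le8\kappa^2\omega$ if $\beta\ge\frac12$, and $\tau\le\lambda/(4\kappa^2)$ if $\beta<\frac12$. □

The statement in [13] is slightly weaker, since it adds a power of $\lambda$ to the factor $1+\delta$.

## 5 Learning rates

Suppose now that $\alpha_l\le al^{-t}$ for some $a,t>0$, and put

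$$\gamma_m=\begin{cases}m^{-t/2}(\log m)^{3/2}&\text{if }0<t\le1,\\ m^{-1/2}&\text{if }t>1.\end{cases}$$

**Theorem 5.1.** *Choose $\lambda=(\gamma_m\log m)^2$ if $\beta\le\frac12$, and $\lambda=\gamma_m^{4/(2r+1)}$ if $\beta>\frac12$. For every $0<\eta<1$ and every sufficiently large $m$, with confidence $1-\eta$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho\le\frac C{\sqrt\eta}\begin{cases}(\gamma_m\log m)^\beta&\text{if }0<\beta\le\frac12,\\[2pt] \gamma_m^{2r/(2r+1)}&\text{if }\beta>\frac12,\end{cases}$$

*where $C$ is independent of $m$ and $\eta$.*

*Proof.* We first choose $\delta$ so that $\omega=O(\eta^{-1/2}\gamma_m)$. We may assume $a\ge1$. If $t>1$, fix $\delta>2/(t-1)$, which makes $\sum_l\alpha_l^{\delta/(2+\delta)}$ converge. If $t\le1$, take $\delta=\log m$. Then for $l<m$,

$$\alpha_l^{\frac\delta{2+\delta}}\le a\,l^{-t}m^{2/\log m}\le ae^2\,\frac{m^{1-t}}l .$$

The sum over $l<m$ is $O(m^{1-t}\log m)$, which gives the required bound on $\omega$.

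For both choices of $\lambda$ we have $\lambda\to0$ and $\gamma_m/\sqrt\lambda\to0$. Since $\tau\le8\kappa^2\omega$, it follows that $2\tau\le\sqrt\lambda\le1$ for large $m$. By Theorems 4.1 and 4.2, with confidence $1-\eta$,

$$\|f_{\mathbf z}-f_\rho\|_\rho=O\Big(\lambda^{r/2}+\eta^{-1/2}\,\gamma_m\lambda^{\min\{\frac{\beta-1}2,\,-\frac14\}}\Big).$$

The factor following $\eta^{-1/2}$ equals $\lambda^{r/2}/\log m$ if $\beta\le\frac12$, and $\lambda^{r/2}$ if $\beta>\frac12$. So the error is $O(\eta^{-1/2}\lambda^{r/2})$, as asserted. □

**Corollary 5.2** ([13, Theorem 5.1]). *For a suitable $\lambda=\lambda(m)$ and every sufficiently large $m$, the error $\|f_{\mathbf z}-f_\rho\|_\rho$ obeys the following bounds with confidence $1-\eta$.*

| | $0<t\le1$ | $t>1$ |
|---|---|---|
| $0<\beta<\frac32$ | $O\big(m^{-t\beta/4}(\log m)^{\beta/2}\big)$ | $O\big(m^{-\beta/4}(\log m)^{\beta/2}\big)$ |
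| $\frac32\le\beta\le2$ | $O\big(m^{-t\beta/(2\beta+1)}(\log m)^2\big)$ | $O\big(m^{-\beta/(2\beta+1)}\big)$ |
| $\beta>2$ | $O\big(m^{-2t/5}(\log m)^2\big)$ | $O\big(m^{-2/5}\big)$ |

*Proof.* For $\beta\ge\frac32$, Theorem 5.1 gives exactly these powers of $m$. It has no logarithm when $t>1$, and its logarithmic exponent is $3r/(2r+1)\le\frac65<2$ when $t\le1$.

For $\beta<\frac32$, Theorem 5.1 gives $m^{-q}$ up to a power of $\log m$, where

$$q=\min\{t,1\}\cdot\min\Big\{\frac\beta2,\frac\beta{2\beta+1}\Big\}>\min\{t,1\}\cdot\frac\beta4 .$$

The strict inequality absorbs the logarithms. □

**Remark 5.3.** *Theorem 5.1 improves the rates of [13] by a power of $m$ for all $0<\beta<\frac32$ and all $t>0$. For example, when $\beta=1$ and $t>1$, the rate $m^{-1/4}(\log m)^{1/2}$ becomes $m^{-1/3}$. For independent samples and $\beta\ge\frac12$ we claim no new exponent. In that setting the capacity dependent analysis of [4, 7] gives the exponent $sr/(2sr+1)$ when $\sigma_l=O(l^{-s})$ with $s>1$, and $r/(2r+1)$ is its limit as $s\to1$.*
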